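\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\hX}{\widehat{X}}
\newcommand{\he}{\hat{\epsilon}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\pr}{\stackrel{p}{\longrightarrow}}

\begin{document}

\title{A short proof of a corrected limit theorem for the adaptive
model checking test in the functional linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi, Liu, Sun, Li and Kong proposed a hybrid test of the functional linear
model for curves recorded on a grid. Their main theorem claims a chi-squared
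limit under the null hypothesis and, after rescaling, a positive limit under
global alternatives. We show that both claims need correction, and we prove a
corrected theorem by elementary means. The idea is to regress the weight
function on the curves with the same penalized estimator that is used for the
response. The normal equations then reduce the null limit to the classical
central limit theorem and identify the right standardizing factor. The
estimator, its penalty, the two component statistics and the condition on the
number of grid points are unchanged. Under global alternatives we compute the
limit, which can be zero. A change in the second component makes it positive
for every alternative.
\end{abstract}

\section{Introduction}

The functional linear model (FLM) explains a scalar response $Y$ by a linear
functional $\la X,\beta\ra=\int_0^1X(t)\beta(t)\,dt$ of a random curve $X$.
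With $X$ and $Y$ centered, checking the model means testing
\[
H_0:\quad Y=\la X,\beta_0\ra+\eta,\quad E(\eta\mid X)=0,\quad
\text{for some }\beta_0\in L^2[0,1].
\]
A global alternative is a fixed law of $(X,Y)$ for which $H_0$ fails.

Penalized estimation in this model is studied in \cite{yuancai}, and inference
for the penalized estimator in \cite{shangcheng}. Tests of $H_0$ have been
built from projected empirical processes \cite{garcia,cuesta} and from
smoothing along projections \cite{patilea}. Shi et al.\ \cite{shi} adapted the
hybrid test of Li, Zhu and Zhu \cite{lizhu} to discretely observed curves.
Their statistic $T_n$ switches between a weighted sum of residuals and a kernel
statistic of Zheng's type \cite{zheng}, and carries a standardizing factor
$\gamma_{n,M}$. Here $n$ is the sample size and $M$ the number of grid points.
Their main result \cite[Theorem 3.6]{shi} assumes seven conditions A1--A7 and
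$Mn^{-1/(2r)}\to\infty$, where $r$ is the order of the spline smoother. It
asserts that
\begin{equation}\label{claim}
T_n\dr\chi_1^2\ \text{ under }H_0,\qquad
T_n/\gamma_{n,M}\to\mu>0\ \text{ under global alternatives}.
\end{equation}
The route indicated there passes through an $L^2$ rate for the slope estimator
and the inference theory of \cite{shangcheng}, which rests on a Bahadur
representation. Our comments concern the April 2022 preprint, whose text gives
no proofs. We have not examined the proofs in other accounts, such as the
thesis \cite{thesis}.

We do not prove \eqref{claim} as printed, because in that form it is
incorrect. Our results are the following.
\begin{enumerate}
\item We prove the chi-squared limit with a corrected factor $\gamma_{n,M}$,
from one exact identity and second moment bounds. No Bahadur representation,
empirical process theory or $L^2$ rate for the slope is used.
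\item We find the limit of $T_n/\gamma_{n,M}$ under global alternatives. A
counting bound handles the estimated index inside the kernel, so no expansion
in $U$-statistics is needed.
\item We give a variant of the statistic for which both conclusions in
\eqref{claim} hold, without the dimension reduction and bandwidth assumptions.
\item We show by counterexamples that each half of \eqref{claim} needs a
correction.
\end{enumerate}
Assumption A6 of \cite{shi} excludes regular weights, including the one used
in that paper, and we replace it. We also state regularity conditions that
\cite{shi} does not list. These changes are collected in B1--B3 below.

Several ideas are borrowed. Projecting the weight off the regressors is
classical for moment tests \cite{wooldridge}, and our variance is the
functional, heteroscedastic form of \cite[eq.~(7)]{lizhu}. The closest argument
we know is that for the generalised covariance measure
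\cite{shahpeters,lundborg}, which also uses two regressions, conditioning and a
product of two error rates. Bounding a bias through the optimality condition of
an auxiliary regression is familiar from the debiased lasso \cite{zhangzhang}.
Lemma \ref{lem:fit} adapts the effective dimension argument for ridge
regression \cite{caponnetto} to smoothed curves. The variant in item 3 uses a
statistic of Bierens' type \cite{bierens,muandet}, thresholded in the spirit
of \cite{fan}.

Section \ref{sec:method} defines the test and Section \ref{sec:asym} states
the results. The counterexamples are in Section \ref{sec:counter}, and the
Appendix contains the proofs.

\section{Methodology}\label{sec:method}

The data are i.i.d.\ copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$, with each curve
recorded at $t_j=(j-1)/(M-1)$, $j\le M$. We write $\Pn$ for the sample average
and $\|\cdot\|$ for the norm of $L^2[0,1]$ or of another Hilbert space. For a
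scalar variable $v$, put $\|v\|_p=(E|v|^p)^{1/p}$ and
$\|v\|_{n,p}=(\Pn|v|^p)^{1/p}$.

Given smoothed curves $\hX_i$ and a slope estimate $\hat\beta$, let
$\hat Z_i=\la\hX_i,\hat\beta\ra$ and $\he_i=Y_i-\hat Z_i$. For a weight
function $w$ and a kernel $K_h=K(\cdot/h)/h$, the statistic of \cite{shi} is
\begin{equation}\label{Tn}
T_n=\gamma_{n,M}\bigl|V_0^2I(\hat q=0)+V_1I(\hat q>0)\bigr|,
\end{equation}
where
\[
V_0=\Pn\{\he\,w(\hX)\},\qquad
V_1=\frac1{n(n-1)}\sum_{i\ne j}\he_i\he_jK_h(\hat Z_i-\hat Z_j).
\]

\subsection{Two-stage slope function estimation}

The curve $\hX_i$ minimizes
$M^{-1}\sum_j\{X_i(t_j)-g(t_j)\}^2+\lambda_0\|g^{(r)}\|^2$ over the Sobolev
space $H^r[0,1]$, for a nonrandom $\lambda_0>0$. It is therefore a linear
function of the values $X_i(t_j)$. Let $\cH=H^m[0,1]$ and
$J(b,g)=\la b^{(m)},g^{(m)}\ra$, and abbreviate $J_\lambda=\lambda J/2$. The
\emph{fit} of responses $y_1,\dots,y_n$ is
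\[
\hat b=\mathop{\arg\min}_{b\in\cH}
\bigl\{\Pn(y-\la\hX,b\ra)^2+J_\lambda(b,b)\bigr\}.
\]
It satisfies the normal equation
\begin{equation}\label{normal}
\Pn\{(y-\la\hX,\hat b\ra)\la\hX,g\ra\}=J_\lambda(\hat b,g),\qquad g\in\cH .
\end{equation}
The estimator $\hat\beta$ is the fit of the $Y_i$.

As in \cite{shi}, we suppose that some $\beta^*\in\cH$ minimizes
$E(Y-\la X,\beta\ra)^2$. Put $Z=\la X,\beta^*\ra$ and $\epsilon=Y-Z$. Then
$E\epsilon=0$ and $E(\epsilon X)=0$, and $\epsilon=\eta$ under $H_0$.
Assumptions labelled A are taken from \cite{shi}.

\medskip\noindent\textbf{A1:} $EY^2$ and $E\|X\|^4$ are finite.

\noindent\textbf{A2:} $X$ has a continuous covariance function and an injective
covariance operator.\medskip

Under these conditions $\{E\la X,b\ra^2+J(b,b)\}^{1/2}$ is equivalent to the
Sobolev norm on $\cH$, and there are a basis $(\varphi_\nu)$ of $\cH$ and
numbers $\rho_\nu\ge0$ such that
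\[
E\la X,b\ra^2=\sum_\nu b_\nu^2,\qquad J(b,b)=\sum_\nu\rho_\nu b_\nu^2
\qquad\text{for }b=\sum_\nu b_\nu\varphi_\nu\in\cH;
\]
see \cite[Proposition 2 and Theorem 3]{yuancai}. The scores
$\xi_\nu=\la X,\varphi_\nu\ra$ are thus orthonormal. We keep the setting of
\cite{shi}, in which $1+\rho_\nu\asymp\nu^{2k}$ for some $k\ge1$ and
$\lambda=n^{-2k/(2k+1)}$. Set
\[
N=n^{1/(2k+1)},\qquad a_n=\lambda^{1/2}=N^{-k}=(N/n)^{1/2}.
\]
Then $n^{-1/2}=o(a_n)$, $a_n=o(N^{-1/2})$ and $N^2=o(n)$.

\subsection{Indicative dimension}

Let $H=E(\epsilon X\otimes X)$, $\hat H=\Pn(\he\hX\otimes\hX)$ and
$\hat g=\Pn(\he\hX)$. Denote by $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ the
eigenvalues of $\widehat M^{cc}=\hat g\otimes\hat g+\hat H^2$. Shi et al.\
obtain $\hat q$ from a modification of the ridge ratio criterion of
\cite{tdrr}, which they do not write out. We use the modification in
\cite[eqs.~(14)--(15)]{lizhu}. Put
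\[
\hat s_j=\frac{\hat\lambda_j}{1+\hat\lambda_j},\qquad
\hat s_j^*=\frac{\hat s_j^2+c_{1n}}{\hat s_{j+1}^2+c_{1n}}-1,\qquad
R_j=\frac{\hat s_{j+1}^*+c_{2n}}{\hat s_j^*+c_{2n}}.
\]
For a fixed $\kappa\in(0,1)$, let $\hat q$ be the largest $j$ with
$R_j\le\kappa$, or $0$ if there is none. The positive ridges satisfy
$c_{1n},c_{2n}\to0$ and $c_{1n}c_{2n}/a_n^4\to\infty$, the weaker of the two
requirements in \cite[Theorem 3.4]{shi}. The linearity and constant variance
conditions take their usual form.

\medskip\noindent\textbf{A3:} For some finite vector $B$ of functions,
$E(\epsilon\mid X)$ depends only on $\la B,X\ra$, and $E(X\mid\la B,X\ra)$ is
linear in $\la B,X\ra$.

\noindent\textbf{A4:} $\operatorname{Var}(X\mid\la B,X\ra)$ is nonrandom.

\subsection{Standardizing factor}

Here we depart from \cite{shi}. Let $\hat\theta$ be the fit of the responses
$w(\hX_i)$, with residuals $\hat u_i=w(\hX_i)-\la\hX_i,\hat\theta\ra$. In
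\eqref{Tn} we take
\begin{equation}\label{gamma}
\gamma_{n,M}=n/\hat\tau^2,\qquad \hat\tau^2=\Pn(\he^2\hat u^2).
\end{equation}
This factor can be computed without knowing the eigen-system. Its population
counterpart is described by
\[
\omega_\nu=E\{w(X)\xi_\nu\},\qquad u=w(X)-\sum_\nu\omega_\nu\xi_\nu,\qquad
\tau^2=E(\epsilon^2u^2).
\]

\section{Asymptotic Properties}\label{sec:asym}

We use two more conditions from \cite{shi}, the second in a weakened form, and
three of our own.

\medskip\noindent\textbf{A5:} $Ee^{c_0\|X\|}<\infty$ for some $c_0>0$, and
$E\la X,b\ra^4\le M_0(E\la X,b\ra^2)^2$ for a constant $M_0$ and all $b\in\cH$.

\noindent\textbf{A7:} $h\to0$ and $h/a_n\to\infty$.

\noindent\textbf{B1:} $E\|\hX-X\|^4=O(M^{-4r})$, and $S=E(\epsilon^2\mid X)$
has $ES^2<\infty$.

\noindent\textbf{B2:} $\|w(X)\|_4<\infty$, $\|w(\hX)-w(X)\|_4=O(a_n)$,
$\sum_\nu\nu\omega_\nu^2<\infty$ and $\tau^2>0$.

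\noindent\textbf{B3:} $K$ is symmetric and integrable, $\int K=1$, and its
Lipschitz constants $L_l$ on the intervals $[l,l+1]$, $l\in\mathbb Z$, are
summable. The index $Z$ has a density $f$, and $E(|\epsilon|\mid Z=z)f(z)$ is
bounded.\medskip

\emph{From now on A1, A2, A5, B1 and $Mn^{-1/(2r)}\to\infty$ are in force.} The
grid size enters only through their consequence
\begin{equation}\label{grid}
(E\|\hX-X\|^4)^{1/4}=o(n^{-1/2}).
\end{equation}

\begin{remark}\label{rem:B}
The first part of B1 is the smoothing error $O(M^{-r})$ used in \cite{shi}. It
holds if $X\in H^r$, $E\|X^{(r)}\|^4<\infty$ and $\lambda_0=O(M^{-2r})$. To see
this, let $g=\hX-X$. Comparing the smoothing criterion at $\hX$ and at $X$
gives $M^{-1}\sum_jg(t_j)^2\le\lambda_0\|X^{(r)}\|^2$ and
$\|g^{(r)}\|\le2\|X^{(r)}\|$. Taylor's formula and polynomial interpolation on
blocks of $r+1$ grid points then give
\[
\|g\|^2\lesssim M^{-1}\sum_jg(t_j)^2+M^{-2r}\|g^{(r)}\|^2
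\lesssim M^{-2r}\|X^{(r)}\|^2 .
\]
Every Lipschitz weight meets the first two parts of B2. The third holds
whenever the best linear predictor of $w(X)$ has its slope in $\cH$. In
particular it holds for symmetric $X$ and the weight $0.01\|X\|$ of \cite{shi},
where all $\omega_\nu$ vanish. B3 admits the Gaussian and Epanechnikov kernels.
\end{remark}

\subsection{Two-stage estimator}

\begin{theorem}\label{thm:fit}
Under $H_0$ and under global alternatives,
\begin{itemize}
\item[(1)] $\|\he-\epsilon\|_{n,2}=O_p(a_n)$ and
$\|\he-\epsilon\|_{n,4}=o_p(1)$;
\item[(2)] if B2 holds, $\|\hat u-u\|_{n,4}=o_p(1)$ and
$J_\lambda(\hat\theta,\hat\theta)=o_p(1/N)$.
\end{itemize}
\end{theorem}

Both parts come from a single lemma. The rate $a_n$ concerns fitted values. The
slope itself converges more slowly in $L^2$ in general
\cite[Corollary 10]{yuancai}, and we never need its rate.

\subsection{Indicative dimension}

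\begin{theorem}\label{thm:q}
If $H$ has finite rank, then $P(\hat q=\operatorname{rank}H)\to1$. The rank is
zero under $H_0$, and it is finite under A3 and A4.
\end{theorem}

The switch therefore responds only to departures that are correlated with a
quadratic form in $X$.

\subsection{Test statistics}

The next result is the corrected form of \cite[Theorem 3.6]{shi}.

\begin{theorem}\label{thm:main}
Suppose that B2 holds, and define $T_n$ by \eqref{Tn} and \eqref{gamma}. Then
$\gamma_{n,M}/n\pr1/\tau^2$, and
\begin{itemize}
\item[(1)] under $H_0$, $T_n\dr\chi_1^2$;
\item[(2)] under a global alternative satisfying A3, A4, A7 and B3,
\[
T_n/\gamma_{n,M}\pr\mu=
\begin{cases}
E\bigl[\{E(\epsilon\mid Z)\}^2f(Z)\bigr],&H\ne0,\\[2pt]
\bigl[E\{\epsilon\,w(X)\}\bigr]^2,&H=0.
\end{cases}
\]
\end{itemize}
\end{theorem}

Part (2) does not depend on the choice of factor, so it applies equally to the
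statistic of \cite{shi}. When $H\ne0$ it needs no condition on $w$, and $\mu>0$
exactly when $E(\epsilon\mid Z)$ is not identically zero. To obtain a positive
limit for every alternative, put
\[
W=\frac1{n^2}\sum_{i,j}\he_i\he_je^{-\|\hX_i-\hX_j\|^2/2},\qquad
T_n^\circ=\gamma_{n,M}\{V_0^2I(W\le a_n)+W\,I(W>a_n)\}.
\]

\begin{theorem}\label{thm:omni}
Suppose that B2 holds. Then
\begin{itemize}
\item[(1)] under $H_0$, $T_n^\circ\dr\chi_1^2$;
\item[(2)] under every global alternative, $T_n^\circ/\gamma_{n,M}$ converges
in probability to a positive constant.
\end{itemize}
\end{theorem}

Thus $T_n^\circ$ has both properties in \eqref{claim}, and A3, A4, A7 and B3
are not required.

\section{Counterexamples}\label{sec:counter}

Let $\phi_1=1$ and $\phi_\nu(t)=\sqrt2\cos\{(\nu-1)\pi t\}$ for $\nu\ge2$. Take
$X=\sum_\nu\nu^{-2}\xi_\nu\phi_\nu$, with $\eta,\xi_1,\xi_2,\dots$ independent
and standard normal, and $m=r=1$. Then $\varphi_\nu=\nu^2\phi_\nu$,
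$\rho_\nu=\pi^2(\nu-1)^2\nu^4$ and $k=3$. Choose $\lambda_0=M^{-2}$,
$h=n^{-2/5}$ and the Gaussian kernel. By normality and Remark \ref{rem:B}, each
model built on this design below satisfies A1--A5, A7, B1 and B3.

\subsection{The null hypothesis}

Write $T_n^S$ for \eqref{Tn} with the factor of \cite{shi}, which is
$n/\sigma_n^2$ with
\[
\sigma_n^2=\sum_\nu\frac{w_\nu^2}{(1+\lambda\rho_\nu)^2},\qquad
w_\nu=\Pn\{w(\hX)\la\hX,\varphi_\nu\ra\}.
\]
Their Assumption A6 requires $|w_\nu|\asymp1$ and
$\sum_\nu w_\nu^2/(1+\lambda\rho_\nu)\asymp\sigma_n^2$.

\begin{proposition}\label{prop}
Suppose that $H_0$ holds.
\begin{itemize}
\item[(1)] Whatever the weight, $T_n^S\dr\chi_1^2$ fails for at least one of
the responses $Y$ and $2Y$.
\item[(2)] Under B2, $\sigma_n^2\pr\sigma_\infty^2=\sum_\nu\omega_\nu^2$. Hence
$T_n^S\dr(\tau^2/\sigma_\infty^2)\chi_1^2$ if $\sigma_\infty>0$, and
$T_n^S\pr\infty$ if $\sigma_\infty=0$.
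\end{itemize}
\end{proposition}

Assumptions A1--A7 are unaffected by doubling $Y$. By (1), any null model in
our setting that satisfies them yields a counterexample to the first claim in
\eqref{claim}, however A6 is read. If A6 is read as a condition on the
population coefficients $\omega_\nu$, such models exist. In the design above
take $Y=\xi_1+\eta$ and
\begin{equation}\label{heavy}
w(X)=\sum_\nu2^{-\nu}\exp(2^\nu\xi_\nu-2^{2\nu-1}),
\end{equation}
with $w=0$ where the series diverges. Then $\omega_\nu=1$ for all $\nu$, and
both sums in A6 are of order $N$.

A heavy-tailed weight is unavoidable here, since Bessel's inequality gives
$\sum_\nu\omega_\nu^2\le Ew(X)^2$. Nor does the sample reading of A6 help. With
constants free of $n$ it forces $\sigma_n^2\asymp N$, which (2) excludes under
B2. For $w(X)=0.01\|X\|$ in our design $\sigma_\infty=0$, so the printed test
rejects a true model with probability tending to one. This statement concerns
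the printed formula; we have not seen the code behind the simulations in
\cite{shi}.

\subsection{Global alternatives}

Let $Y=\xi_1+(\xi_2^2-1)+\eta$. Then $Z=\xi_1$ is independent of
$\epsilon=\xi_2^2-1+\eta$, we may take $B=\varphi_2$, and
$\la H\varphi_2,\varphi_2\ra=2$. Theorem \ref{thm:main}(2) gives $\mu=0$ for
every weight, including \eqref{heavy}. This contradicts the second claim in
\eqref{claim}.

A different rule for $\hat q$ would not make the limit positive in general. For
$Y=\xi_1+(\xi_2^3-3\xi_2)+\eta$ and $w(X)=0.01\|X\|$, both $V_0$ and $V_1$ tend
to zero, by \eqref{moment} and \eqref{V1} below.

\section{Discussion}

The null variance of $V_0$ comes from the noise and from the part of $w(X)$
that is orthogonal to all linear functionals of $X$. The factor in \cite{shi}
omits the noise and measures the complementary part of $w(X)$. A second
regression finds the right part and, through its normal equation, also bounds
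the bias without undersmoothing.

Some questions remain. We do not claim that B1--B3 are minimal, and our tuning
parameters are nonrandom. Remark \ref{rem:local} covers local alternatives of
order $n^{-1/2}$, but we do not treat the slower ones in
\cite[Theorem 3.7]{shi}. The finite-sample choice of the threshold in
$T_n^\circ$ also needs study.

\appendix
\section{Proofs}

\subsection{A bound for the fit}

Define a norm on $\cH$ and its dual norm on $L^2[0,1]$ by
\[
\|b\|_\lambda^2=E\la X,b\ra^2+J_\lambda(b,b),\qquad
\|x\|_*^2=\sup_{\|b\|_\lambda\le1}\la x,b\ra^2
=\sum_\nu\frac{\la x,\varphi_\nu\ra^2}{1+\lambda\rho_\nu/2}.
\]
The equivalence of norms gives $\|b\|\lesssim\|b\|_\lambda/a_n$, so
$\|x\|_*\lesssim\|x\|/a_n$. By Minkowski's inequality and A5,
$(E\|X\|_*^4)^{1/2}\le M_0^{1/2}\sum_\nu(1+\lambda\rho_\nu/2)^{-1}=O(N)$.
Together with \eqref{grid}, this yields
\begin{equation}\label{dual}
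E\|\hX-X\|_*^4\to0,\qquad E\|X\|_*^4+E\|\hX\|_*^4=O(N^2).
\end{equation}

\begin{lemma}\label{lem:fit}
Let $(X_i,v_i)$ be i.i.d.\ with $E(vX)=0$ and $\|E(v^2\mid X)\|_2<\infty$.
Suppose that $y_i=\la\hX_i,b\ra+v_i+e_i$, where $b\in\cH$ and $e$ may depend on
$n$, and that
\[
\|e\|_{n,4}+J_\lambda(b,b)^{1/2}=O_p(\alpha_n)
\quad\text{for some }\alpha_n\ge a_n .
\]
Then the fit $\hat b$ and its residuals $\hat v=y-\la\hX,\hat b\ra$ satisfy
\[
\|\hat v-v\|_{n,2}+J_\lambda(\hat b,\hat b)^{1/2}=O_p(\alpha_n),\qquad
\|\hat v-v\|_{n,4}=O_p(N^{1/2}\alpha_n).
\]
\end{lemma}

\begin{proof}
Let $Q(d)=\Pn\la\hX,d\ra^2+J_\lambda(d,d)$. On the ball $\|d\|_\lambda\le1$,
the quadratic form $(\Pn-E)\la\hX,d\ra^2$ is bounded by its Hilbert--Schmidt
norm, whose second moment is at most $E\|\hX\|_*^4/n\to0$. On the same ball,
$E\la\hX,d\ra^2-E\la X,d\ra^2\to0$ uniformly by \eqref{dual}. Hence, with
probability tending to one,
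\[
Q(d)\ge\tfrac12\|d\|_\lambda^2\quad\text{for all }d\in\cH .
\]
This event depends only on the curves, and on it the fit exists and is unique.

By A2 the function $t\mapsto E\{vX(t)\}$ is continuous, so it vanishes
everywhere. As $\hX$ is linear in the $X(t_j)$, we have $E(v\hX)=0$. Therefore
\[
E\|\Pn(v\hX)\|_*^2=n^{-1}E\{E(v^2\mid X)\|\hX\|_*^2\}=O(N/n)=O(a_n^2).
\]
Now take $g=d=\hat b-b$ in \eqref{normal} and apply Cauchy--Schwarz to each
term:
\[
Q(d)=\la\Pn(v\hX),d\ra+\Pn(e\la\hX,d\ra)-J_\lambda(b,d)
\le O_p(\alpha_n)\,Q(d)^{1/2}.
\]
So $Q(d)^{1/2}=O_p(\alpha_n)$. Both conclusions follow, because
$\hat v-v=e-\la\hX,d\ra$ and
$\|\la\hX,d\ra\|_{n,4}\le(\Pn\|\hX\|_*^4)^{1/4}\|d\|_\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fit}}

For (1), use the lemma with $b=\beta^*$, $v=\epsilon$, $e=\la X-\hX,\beta^*\ra$
and $\alpha_n=a_n$.

For (2), A5 shows that $\sum_\nu\omega_\nu\xi_\nu$ converges in fourth mean, so
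$Eu^4<\infty$. Also $E(uX)=0$, since $u$ is orthogonal to every $\xi_\nu$. Use
the lemma with $y=w(\hX)$, $v=u$,
\[
b=\sum_{\nu\le N}\omega_\nu\varphi_\nu,\qquad
e=\{w(\hX)-w(X)\}+\sum_{\nu>N}\omega_\nu\xi_\nu+\la X-\hX,b\ra .
\]
By B2 and dominated convergence,
\[
\sum_{\nu>N}\omega_\nu^2+\lambda\sum_{\nu\le N}(1+\rho_\nu)\omega_\nu^2
\lesssim\frac1N\sum_\nu\nu\omega_\nu^2\min(1,\nu/N)=o(1/N).
\]
Thus $J_\lambda(b,b)^{1/2}$ and $a_n\|b\|$ are $o(N^{-1/2})$. So is $\|e\|_4$,
by B2, A5 and \eqref{grid} for its three terms respectively. We may therefore
take $\alpha_n=o(N^{-1/2})$. \qed

\subsection{Proof of Theorem \ref{thm:q}}

Let $\Phi$ take values in a separable Hilbert space, with
$E\|\Phi(X)\|^4<\infty$ and $E\|\Phi(\hX)-\Phi(X)\|^2=O(a_n^2)$. Then
\begin{equation}\label{moment}
\Pn\{\he\,\Phi(\hX)\}=E\{\epsilon\,\Phi(X)\}+O_p(a_n).
\end{equation}
Indeed, by Cauchy--Schwarz and Theorem \ref{thm:fit}(1), replacing $\he$ by
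$\epsilon$ and then $\hX$ by $X$ costs $O_p(a_n)$. The remaining i.i.d.\
average has variance at most $E\{S\|\Phi(X)\|^2\}/n$.

By A5 and \eqref{grid}, we may take $\Phi(x)=x$ and $\Phi(x)=x\otimes x$. So
$\hat g$ and $\hat H-H$ are $O_p(a_n)$. The numbers $\hat\lambda_j^{1/2}$ are
the singular values of the map $(c,x)\mapsto c\hat g+\hat Hx$ on
$\mathbb R\oplus L^2$. By Weyl's inequality they differ from those of $H$ by
$O_p(a_n)$, uniformly in $j$. With $p=\operatorname{rank}H$, it follows that
\[
0\le\hat s_j^*\le\hat\lambda_{p+1}^2/c_{1n}=O_p(a_n^4/c_{1n})=o_p(c_{2n})
\quad\text{for all }j>p .
\]
Hence $\sup_{j>p}|R_j-1|\pr0$. If $p\ge1$, then $\hat s_p^*\pr\infty$ and so
$R_p\pr0$. This proves $P(\hat q=p)\to1$.

Under $H_0$ we have $E(\epsilon\mid X)=0$, so $H=0$. Under A3 and A4, put
$\bar X=E(X\mid\la B,X\ra)$. Conditioning on $\la B,X\ra$ and using
$E\epsilon=0$ gives $H=E(\epsilon\bar X\otimes\bar X)$. This has finite rank,
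because $\bar X$ lies in a fixed finite-dimensional space. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\emph{The factor.} The residuals $\hat u_i$ depend only on the curves. Given
the curves, $\|\epsilon(\hat u-u)\|_{n,2}^2$ therefore has mean
\begin{equation}\label{cond}
\Pn\{S(\hat u-u)^2\}\le\|S\|_{n,2}\|\hat u-u\|_{n,4}^2=o_p(1).
\end{equation}
By the conditional Markov inequality and Theorem \ref{thm:fit},
\[
\|\he\hat u-\epsilon u\|_{n,2}\le
\|\he-\epsilon\|_{n,4}\|\hat u\|_{n,4}+\|\epsilon(\hat u-u)\|_{n,2}=o_p(1).
\]
Since $\tau^2=E(Su^2)<\infty$, the law of large numbers gives
$\hat\tau^2\pr\tau^2$.

\medskip
\emph{Part (1).} Equation \eqref{normal} for the two fits gives
\[
\Pn(\he\la\hX,\hat\theta\ra)=J_\lambda(\hat\beta,\hat\theta)
=\Pn(\hat u\la\hX,\hat\beta\ra).
\]
Adding $\Pn(\he\hat u)$ to both ends shows that $V_0=\Pn(Y\hat u)$. Substitute
$Y=\epsilon+\la X-\hX,\beta^*\ra+\la\hX,\beta^*\ra$ and use \eqref{normal} once
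more to obtain
\begin{equation}\label{key}
V_0=\Pn(\epsilon\hat u)+\Pn(\hat u\la X-\hX,\beta^*\ra)
+J_\lambda(\hat\theta,\beta^*).
\end{equation}
The second term is $o_p(n^{-1/2})$ by Cauchy--Schwarz and \eqref{grid}. By
Theorem \ref{thm:fit}(2), the third is bounded in absolute value by
\[
J_\lambda(\hat\theta,\hat\theta)^{1/2}J_\lambda(\beta^*,\beta^*)^{1/2}
=o_p(N^{-1/2})\,O(a_n)=o_p(n^{-1/2}).
\]
Under $H_0$, given the curves, $n^{1/2}\Pn\{\epsilon(\hat u-u)\}$ has mean zero
and variance \eqref{cond}. Hence
\[
n^{1/2}V_0=n^{1/2}\Pn(\epsilon u)+o_p(1)\dr\mathcal N(0,\tau^2).
\]
By Theorem \ref{thm:q}, $T_n=nV_0^2/\hat\tau^2$ with probability tending to
one, and (1) follows.

\medskip
\emph{Part (2).} If $H=0$, combine Theorem \ref{thm:q} with \eqref{moment} for
$\Phi=w$. For $H\ne0$ it suffices, by the same theorem, to show that under A7
and B3
\begin{equation}\label{V1}
V_1\pr\int\psi^2,\qquad\text{where }\psi(z)=E(\epsilon\mid Z=z)f(z).
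\end{equation}
Let $U_n$ be $V_1$ with $(\epsilon_i,Z_i)$ in place of $(\he_i,\hat Z_i)$. As
$\psi$ is bounded and integrable, $K_h*\psi\to\psi$ in $L^2(\mathbb R)$, and
$EU_n=\int\psi\,(K_h*\psi)\to\int\psi^2$. The variance of a $U$-statistic of
order two is at most $2/n$ times that of its kernel \cite{hoeffding}. Since $K$
is bounded, $\operatorname{Var}U_n=O(1/(nh^2))\to0$. It remains to prove
$V_1-U_n\pr0$.

Put $D_i=|\hat Z_i-Z_i|=|\he_i-\epsilon_i|$ and $A_i=|\epsilon_i|+D_i$. Then
$\|D\|_{n,2}=o_p(h)$ and $\|A\|_{n,2}=O_p(1)$. For the cells
$I_l=[lh,(l+1)h)$, B3 gives $\sup_lE\{|\epsilon|I(Z\in I_l)\}=O(h)$. Moreover,
\[
E\sum_l\bigl[(\Pn-E)\{|\epsilon|I(Z\in I_l)\}\bigr]^2
\le E\epsilon^2/n=o(h^2).
\]
So $\sup_l\Pn\{A\,I(Z\in I_l)\}=O_p(h)$. Covering an interval by cells, we find
$G_n=O_p(1)$ such that
\begin{equation}\label{count}
\Pn\{A\,I(Z\in\mathcal I)\}\le G_n|\mathcal I|
\quad\text{for all intervals $\mathcal I$ of length }|\mathcal I|\ge h .
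\end{equation}

First replace $\hat Z$ by $Z$ in $V_1$. Splitting the segment from $x$ to $y$
at the integers shows that
\[
|K(y)-K(x)|\le\min(1,d)\sum_lL_l\,I(|x-l|\le1+d)\quad\text{if }|y-x|\le d .
\]
By symmetry, at the cost of a factor two, we need only sum over pairs with
$D_j\le D_i$. For these take $x=(Z_i-Z_j)/h$, $y=(\hat Z_i-\hat Z_j)/h$ and
$d=d_i=2D_i/h$. Each indicator confines $Z_j$ to an interval of length
$2(1+d_i)h$. Summing over $j$ by \eqref{count} and then over $l$, the change in
$V_1$ is at most a constant times
\[
G_n\Pn\{A\min(1,d)(1+d)\}\le2G_n\Pn(Ad)
\le4G_n\|A\|_{n,2}\|D\|_{n,2}/h=o_p(1).
\]
Next replace $\he$ by $\epsilon$. Since
$|\he_i\he_j-\epsilon_i\epsilon_j|\le D_iA_j+A_iD_j$, this change is at most a
constant times $(\Pn A)(\Pn D)/h=o_p(1)$. This proves \eqref{V1}. \qed

\begin{remark}\label{rem:local}
Add $\delta_n\ell(X)$ to the response of a null model, where
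$E\ell(X)^4<\infty$ and $n^{1/2}\delta_n\to c\in\mathbb R$. Absorbing this term
into $e$ in Lemma \ref{lem:fit} leaves Theorems \ref{thm:fit} and \ref{thm:q}
and the limit of $\hat\tau^2$ unchanged, with $\eta$ in the role of $\epsilon$.
Identity \eqref{key} gains the term $\delta_n\Pn\{\ell(X)\hat u\}$. So $T_n$
tends to a noncentral $\chi_1^2$ law with noncentrality
$c^2[E\{\ell(X)u\}]^2/\tau^2$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:omni}}

Let $\Phi(x)=e^{-\|x-\cdot\|^2/2}$, an element of the reproducing kernel
Hilbert space of the Gaussian kernel on $L^2[0,1]$. Then $\|\Phi(x)\|=1$ and
$\|\Phi(x)-\Phi(y)\|\le\|x-y\|$. By \eqref{moment},
\[
W^{1/2}=\|\Pn\{\he\,\Phi(\hX)\}\|=\|E\{\epsilon\,\Phi(X)\}\|+O_p(a_n).
\]
Under $H_0$ we get $W=O_p(a_n^2)$. So $T_n^\circ=T_n$ with probability tending
to one, which proves (1).

For (2) we must show that $E\{\epsilon\,\Phi(X)\}\ne0$. Suppose it is zero.
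Evaluating it at $tx$ gives $E\{\epsilon\,e^{-\|X\|^2/2}e^{t\la X,x\ra}\}=0$
for all $x\in L^2[0,1]$ and all real $t$. For complex $t$ the integrand is
bounded by $|\epsilon|e^{|t|^2\|x\|^2/2}$. The expectation is thus entire in
$t$, and it vanishes at $t=\sqrt{-1}$ too. A finite signed measure on a
separable Hilbert space is determined by its Fourier transform, so
$E(\epsilon\mid X)e^{-\|X\|^2/2}=0$ almost surely. This means that $H_0$ holds,
a contradiction. \qed

\subsection{Proof of Proposition \ref{prop}}

Doubling $Y$ doubles $V_0$ and leaves $\sigma_n$ unchanged. By Theorem
\ref{thm:q}, with probability tending to one $\hat q=0$ for both responses, and
then $T_n^S$ is multiplied by four. This proves (1).

For (2), let $\Delta_n=\|\Pn\{w(\hX)\hX\}-E\{w(X)X\}\|_*$. Replace $w(\hX)$ by
$w(X)$, then $\hX$ by $X$, then $\Pn$ by $E$. Cauchy--Schwarz, B2 and
\eqref{dual} give
\[
E\Delta_n\le O(a_nN^{1/2})+o(1)+O\{(N/n)^{1/2}\}\to0 .
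\]
By the triangle inequality, $\sigma_n$ differs from
$\{\sum_\nu\omega_\nu^2/(1+\lambda\rho_\nu)^2\}^{1/2}$ by at most $\Delta_n$,
and the latter quantity tends to $\sigma_\infty$. Finally
$T_n^S=(\hat\tau^2/\sigma_n^2)T_n$, so Theorem \ref{thm:main} completes the
proof. \qed

\end{document}
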